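# Concentrated and Pure Differential Privacy Are Equivalent up to a Quadratic Overhead in Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples can be saved by relaxing *pure differential privacy* (DP) to *zero-concentrated differential privacy* (zCDP). The saving is known to be at most quadratic for the estimation of averages. For *arbitrary statistical tasks*, the cost of the known reductions grows with the size of the hypothesis space. We give two conversions of any $\rho$-zCDP algorithm that uses $n$ samples, where $\rho\le 1$:

- *To pure privacy.* The algorithm can be simulated by an $\varepsilon$-DP algorithm with $O\big((n+\rho n^2)/\varepsilon\big)$ samples. This is optimal up to a constant factor for $1/n\le\rho\le1$.
- *To stronger concentrated privacy.* The algorithm can be simulated by a $\rho'$-zCDP algorithm with $n^{1+o(1)}/\sqrt{\rho'}$ samples, although subsampling does not amplify zCDP. For constant $\rho$, this is optimal up to the factor $n^{o(1)}$.

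Both conversions reproduce the output distribution of the original algorithm up to any fixed error in total variation. Their cost does not depend on the instance space or on the hypothesis space. They follow from a new property of subsampled algorithms: the likelihood of a typical output cannot be lowered much by deleting instances, *even if the deletions are chosen after seeing that output*.

**Keywords:** Differential Privacy, Sample Complexity, Rényi Divergence

## 1 Introduction

Many private learning algorithms are built from Gaussian noise, and their guarantee is naturally described by concentrated DP [2, 3, 4]. This guarantee is weaker than pure DP [1], since it allows a large privacy loss with a small probability. In exchange, it can reduce the amount of data that a learner needs. This paper answers the question: *"How much data can this relaxation save?"*

### 1.1 Background

The saving can be quadratic. Identifying one of $K$ items takes about $\sqrt{\log K}$ samples under zCDP and about $\log K$ samples under pure DP.

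When they introduced zCDP, Bun and Steinke [3] proved that the saving is never more than quadratic for the estimation of averages in a norm. They use the zCDP algorithm to show that a small net of candidate answers exists, and they choose from the net with the exponential mechanism [5]. This requires a score of low sensitivity that separates good answers from bad ones. The characterizations of pure private PAC learning [6, 7] also have such a score available, namely the empirical risk. A general statistical task does not. All we know about its good answers is that the given algorithm finds them.

For general tasks, equivalences are known between approximate DP, replicability, and other stability notions [8, 9]. They offer only a costly route to pure DP. One first makes the algorithm replicable, which takes $n^{2+o(1)}$ samples. Then one runs it on $O(\varepsilon^{-1}\log|\mathcal W|)$ batches, where $\mathcal W$ is the hypothesis space, and privately selects the most common output. The resulting guarantee is about $n^4$ already for the identification task above, and it is vacuous when $\mathcal W$ is infinite. To our knowledge, it was open whether a quadratic overhead suffices for every task.

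A related question concerns *amplification*. Under pure DP, subsampling divides $\varepsilon$ by $m$ at the price of $O(m)$ times more data. Under zCDP, subsampling may leave the privacy parameter unchanged. This was one of the reasons for introducing the weaker notion of truncated concentrated DP [10].

### 1.2 Overview of the Paper

In Section 2, we fix the notation and recall the facts about privacy that we need. In Section 3, we prove that a subsampled zCDP algorithm is robust to deletions.

In Section 4, we use this property to obtain our main result, the conversion to pure DP (Theorem 1), and we show that it is tight. We also show that the exponent $2$ comes from group privacy alone: if groups of size $t$ incur a Rényi divergence of order $t^p$, then the overhead is $n^p$ (Theorem 2). In Section 5, we amplify zCDP at a nearly linear cost (Theorem 3). Sections 6 and 7 discuss related work and the limitations of the results.

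## 2 Preliminaries

All logarithms are natural. The letter $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Algorithms and Statistical Tasks

The instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ are standard Borel spaces. An *algorithm* $\mathbb A$ with $n$ samples is a Markov kernel that assigns a distribution $\mathbb P_x$ on $\mathcal W$ to each training set $x\in\mathcal Z^n$. The *distance* between two training sets is the number of positions in which they differ. They are *neighbours* if it is at most one.

A *statistical task* consists of a family of distributions on $\mathcal Z$ and, for each of them, a measurable set of acceptable hypotheses. An algorithm *solves* the task with failure probability $\beta$ if, given i.i.d. samples from any distribution in the family, it returns an acceptable hypothesis with probability at least $1-\beta$.

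### 2.2 Rényi Divergence and Privacy

For $\alpha>1$, the Rényi divergence is
$$\mathrm D_\alpha(\mathbb P\Vert\mathbb Q)=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}\Big)^\alpha\mathrm d\mathbb Q$$
if $\mathbb P\ll\mathbb Q$, and it is infinite otherwise. It is non-decreasing in $\alpha$. The quantity $e^{(\alpha-1)\mathrm D_\alpha}$ is jointly convex, so a bound on $\mathrm D_\alpha$ that holds for several pairs of distributions also holds for their mixtures.

If $\mathrm D_\alpha(\mathbb P\Vert\mathbb Q)\le D$, then Markov's inequality gives, for all $u>0$,
$$\mathbb P\Big[\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}>D+\frac{u}{\alpha-1}\Big]\le e^{-u}.\tag{1}$$
If $\mathrm D_\alpha(\mathbb P\Vert\mathbb Q)\le r\alpha$ for all $\alpha>1$, then the choice $\alpha=1+\sqrt{u/r}$ yields
$$\mathbb P\Big[\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}>r+2\sqrt{ru}\Big]\le e^{-u}.\tag{2}$$

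**Definition 1** ([1, 3]). An algorithm is *$(\varepsilon,\delta)$-DP* if $\mathbb P_x[\mathcal E]\le e^\varepsilon\mathbb P_{x'}[\mathcal E]+\delta$ for all neighbours $x,x'$ and all events $\mathcal E$. It is *$\varepsilon$-DP*, or *pure*, if this holds with $\delta=0$. It is *$\rho$-zCDP* if $\mathrm D_\alpha(\mathbb P_x\Vert\mathbb P_{x'})\le\rho\alpha$ for all neighbours and all $\alpha>1$.

We use the following results of Bun and Steinke [3, Propositions 1.3, 1.4, 1.6, and 1.9].

- An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- A $\rho$-zCDP algorithm is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\delta\big)$-DP for all $\delta\in(0,1)$.
- Adding $\mathcal N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta^2/2\sigma^2)$-zCDP.
- *Group privacy.* A $\rho$-zCDP algorithm satisfies $\mathrm D_\alpha(\mathbb P_x\Vert\mathbb P_{x'})\le\rho t^2\alpha$ whenever $x$ and $x'$ are at distance at most $t$.

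A $\mu$-Gaussian DP algorithm is $(\mu^2/2)$-zCDP [4], so our results cover that notion as well.

### 2.3 Subsampling and Deletions

As a data-independent prior, we take the output distribution on an arbitrary fixed training set, $\mathbb Q:=\mathbb P_{x_0}$. This way of using group privacy appears in [3] and in [11, Section 6.3]. The distributions $\mathbb P_x$ are mutually absolutely continuous. Hence they have densities $p_x:=\mathrm d\mathbb P_x/\mathrm d\mathbb Q$, which we choose to be positive, finite, and jointly measurable in $(x,w)$.

Now consider a larger training set $s\in\mathcal Z^N$ with $N\ge2n$. Let $J$ be a uniformly random tuple of $n$ distinct indices from $[N]$. The *subsampled algorithm* returns $W\sim\mathbb P_{s_J}$. We write $\bar{\mathbb P}_s$ for the distribution of $W$, whose density is $f_s(w):=\mathbb E[p_{s_J}(w)]$. If $s$ is i.i.d., then so is $s_J$. Therefore, the subsampled algorithm solves every task that $\mathbb A$ solves.

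Subsampling alone gives neither of our results. Suppose that $\mathbb A$ adds $\mathcal N(0,1)$ noise to the number of ones in a binary training set, and let $q=n/N$. The subsampled algorithm outputs $\mathcal N(0,1)$ if $s$ has no ones, and $(1-q)\mathcal N(0,1)+q\mathcal N(1,1)$ if it has a single one. The likelihood ratio is unbounded. The divergence is at least $\frac\alpha2-\frac{\alpha}{\alpha-1}\log\frac1q$, so the zCDP parameter remains $1/2$ for every $N$.

Our constructions modify $f_s$ by means of its behaviour under deletions.

**Definition 2.** For $R\subseteq[N]$, the *density after deleting $R$* is
$$f_s^R(w):=\mathbb E\big[p_{s_J}(w)\,\mathbb I\{J\cap R=\varnothing\}\big].$$
Throughout, $\eta:=|R|/N$ denotes the deleted fraction.

This density is non-increasing in $R$, and it does not depend on the instances indexed by $R$. Thus, if $s$ and $s'$ differ only at index $i$, then
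$$f_{s'}^{R\cup\{i\}}=f_s^{R\cup\{i\}}\le f_s^R.\tag{3}$$

## 3 Robustness to Deletions

In this section, we show that $f_s^R(W)$ is rarely much smaller than $f_s(W)$, *simultaneously* for all $R$. There are too many sets $R$ for a direct union bound. Instead, we study the conditional distribution of $J$ given $W$. Section 3.1 shows that no small set contains many of the selected indices, and Section 3.2 shows that a few selected indices can be replaced at a small cost. Section 3.3 combines the two facts.

We fix $s$ and abbreviate $p_j:=p_{s_j}$, $f:=f_s$, and $f^R:=f_s^R$. We also fix $\xi\in(0,1/28]$ and let $\ell:=\log(1/\xi)$. The *overlap* of $R$ is
$$\mu_w(R):=\mathbb E\big[\,|J\cap R|\;\big|\;W=w\big].$$
By Bayes' rule and Markov's inequality,
$$\frac{f^R(w)}{f(w)}=\mathbb P[J\cap R=\varnothing\mid W=w]\ge1-\mu_w(R).\tag{4}$$

### 3.1 A Single-Letter Bound on the Overlap

The overlap is a sum over individual instances. It can therefore be controlled by what $W$ reveals about one instance at a time, as in single-letter generalization bounds [12].

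**Lemma 1.** *Each of the following holds with probability at least $1-\xi$ over $W$, simultaneously for all $R\subseteq[N]$.*

1. *If $\mathrm D_\alpha(\mathbb P_x\Vert\mathbb P_{x'})\le D$ for some $\alpha>1$ and all neighbours, then, with $\gamma:=1-1/\alpha$,*
$$\mu_W(R)\le e^{\gamma D+\ell/\alpha}\,n\eta^\gamma.$$
2. *If $\mathbb A$ is $\rho$-zCDP, then, with $B:=\exp\big(\rho+2\sqrt{\rho\log(n/\xi^2)}\big)$,*
$$\mu_W(R)\le Bn\eta+\xi.$$

Before $W$ is observed, the expected overlap is $n\eta$. The lemma limits how much an adversary who sees $W$ can exceed that value.

To prove it, fix $i\in[N]$ and let $\mathbb P^{(i)}$ be the distribution of $W$ given $i\in J$. Construct $J'$ from $J$ as follows: keep $J$ if it contains $i$, and otherwise overwrite a uniformly random position with $i$. By symmetry, $J'$ is uniform on the tuples that contain $i$. Since $s_J$ and $s_{J'}$ are neighbours, joint convexity shows that $\mathrm D_\alpha(\mathbb P^{(i)}\Vert\bar{\mathbb P}_s)$ obeys the same bound as the divergence between neighbours. Writing $r_i:=\mathrm d\mathbb P^{(i)}/\mathrm d\bar{\mathbb P}_s$, Bayes' rule gives
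$$\mu_w(R)=\frac nN\sum_{i\in R}r_i(w).$$

For the first claim, we have $\mathbb E[r_i(W)^\alpha]\le e^{(\alpha-1)D}$. With probability at least $1-\xi$, the average $\frac1N\sum_{i\in[N]} r_i(W)^\alpha$ is thus at most $e^{(\alpha-1)D+\ell}$. The claim follows from Hölder's inequality.

For the second claim, (2) gives
$$\mathbb E\big[r_i(W)\,\mathbb I\{r_i(W)>B\}\big]=\mathbb P^{(i)}[r_i>B]\le\xi^2/n.$$
Hence $\frac nN\sum_{i\in[N]}r_i(W)\,\mathbb I\{r_i(W)>B\}$ has mean at most $\xi^2$, and it is at most $\xi$ with probability at least $1-\xi$. The remaining terms contribute at most $Bn\eta$ to the overlap. ∎

### 3.2 A Change of Measure: Replacing the Deleted Instances

Inequality (4) is vacuous once the overlap exceeds one. In that regime, we compare each tuple that meets $R$ with nearby tuples that avoid it. For $t\in[n]$, define
$$\ell_t:=\log\Big(\frac4\xi\binom nt8^t\Big)\le2\ell+\min\{3n,\;t\log(8n)\}.\tag{5}$$

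**Lemma 2.** *Consider a function $h\ge0$ with $h(0)=0$ such that $\mathbb P_x\big[p_x>e^{h(t)}p_{x'}\big]\le e^{-\ell_t}$ for all $t\in[n]$ and all $x,x'$ at distance at most $t$. Then, with probability at least $1-\xi$ over $W$, simultaneously for all $R$ with $\eta\le1/4$,*
$$\log\frac{f(W)}{f^R(W)}\le2n\eta+7\mu+\max_{0\le t\le\min\{n,4\mu\}}h(t),\qquad\text{where }\mu:=\mu_W(R).$$

The union bound hidden in $\ell_t$ ranges over subsets of the $n$ *positions* of the subsample. For this reason, the lemma depends on $N$ only through $\eta$.

We prove it in three steps. For a tuple $j$ and a set of positions $T\subseteq[n]$, let $j^T$ be a random tuple distributed as $J$ conditioned on agreeing with $j$ outside $T$.

*Step 1: most pairs are typical.* Call $(j,w)$ *typical* if, for every non-empty $T$ of size $t$,
$$\mathbb P\big[p_j(w)>e^{h(t)}p_{j^T}(w)\big]\le4^{-t},$$
where the probability is over $j^T$ only. This definition does not involve $R$. When $w\sim\mathbb P_{s_j}$, the left-hand side has mean at most $e^{-\ell_t}$. By Markov's inequality and the union bound, $(J,W)$ is atypical with probability at most
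$$\sum_{t=1}^n\binom nt4^te^{-\ell_t}\le\frac\xi4.$$
Therefore, with probability at least $1-\xi$, the output $W$ takes a value $w$ such that $\mathbb P[(J,w)\text{ is atypical}\mid W=w]\le1/4$.

Fix such a $w$ and a set $R$ with $\eta\le1/4$. If $\mu\le1/2$, the claim follows from (4), since $1-\mu\ge e^{-2\mu}$. From now on, assume that $\mu>1/2$.

*Step 2: replacing the indices in $R$.* Let $T(j)$ be the set of positions at which $j$ has an index in $R$. Let $\mathcal G$ be the set of tuples $j$ such that $(j,w)$ is typical and $|T(j)|\le4\mu$. By Markov's inequality, $\mathbb P[J\in\mathcal G\mid W=w]\ge1/2$. Equivalently,
$$f(w)\le2\,\mathbb E\big[p_J(w)\,\mathbb I\{J\in\mathcal G\}\big].\tag{6}$$

Define $q_T(j):=\mathbb E\big[p_{j^T}(w)\,\mathbb I\{j^T\cap R=\varnothing\}\big]$. The resampled entries of $j^T$ can be drawn one at a time, each uniformly from at least $N-n\ge N/2$ unused indices. Hence each of them falls in $R$ with conditional probability at most $2\eta\le1/2$.

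Take $j\in\mathcal G$ and $T=T(j)$, and suppose that $t=|T|\ge1$. Then $j^T$ avoids $R$ with probability at least $2^{-t}$, and typicality gives
$$q_{T(j)}(j)\ge(2^{-t}-4^{-t})\,e^{-h(t)}p_j(w)\ge4^{-t}e^{-h(t)}p_j(w).\tag{7}$$
If $t=0$, then $q_\varnothing(j)=p_j(w)$, so the last lower bound holds in that case too.

*Step 3: summing over the replaced positions.* For a fixed $T$, the variable $q_T(J)$ depends only on the entries of $J$ outside $T$, and its mean is $f^R(w)$. Given those entries, all the entries in $T$ fall in $R$ with probability at most $(2\eta)^{|T|}$. Therefore,
$$\mathbb E\big[q_{T(J)}(J)\big]=\sum_{T\subseteq[n]}\mathbb E\big[\mathbb I\{T(J)=T\}\,q_T(J)\big]\le(1+2\eta)^nf^R(w).\tag{8}$$

Let $H$ denote the maximum in the statement of the lemma. Combining (6), (7), and (8) gives
$$f(w)\le2\cdot4^{4\mu}e^{H}e^{2n\eta}f^R(w).$$
The lemma follows because $\log2+4\mu\log4\le7\mu$ for $\mu>1/2$. ∎

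### 3.3 A Linear and a Quadratic Bound

**Proposition 1.** *Consider a $\rho$-zCDP algorithm with $\rho\le1$. For a large enough universal constant $C$, let*
$$K_1:=Ce^{4\sqrt\ell}\,(n+\rho n^2)\qquad\text{and}\qquad K_2:=\frac{Cn^2}{\xi}\,e^{6\sqrt{\log(n/\xi)}}.$$
*Then, for every $N\ge2n$ and every $s\in\mathcal Z^N$, with probability at least $1-4\xi$ over $W\sim\bar{\mathbb P}_s$,*
$$e^{\min\{K_1\eta,\,K_2\eta^2\}}\big(\xi+f_s^R(W)\big)\ge(1-2\xi)f_s(W)\tag{9}$$
*holds simultaneously for all $R\subseteq[N]$.*

The linear bound will lead to pure DP and the quadratic bound to zCDP. The additive term $\xi$ corresponds to mixing in a small amount of the prior, and it takes care of large deletions.

To prove the proposition, we intersect four events, each of probability at least $1-\xi$.

- Lemma 1(1) with $\alpha=1+\sqrt\ell\ge2$ and $D=\rho\alpha$ gives $\mu\le e^{2\sqrt\ell}n\sqrt\eta$.
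- Lemma 1(2) gives $\mu\le v+\xi$, where $v:=Bn\eta$.
- Lemma 2 applies with $h(t)=\rho t^2+2t\sqrt{\rho\ell_t}$, by group privacy and (2).
- Group privacy and convexity give $\mathrm D_\alpha(\bar{\mathbb P}_s\Vert\mathbb Q)\le\rho n^2\alpha$ for all $\alpha>1$. Hence (2) gives $\log f(W)\le2\rho n^2+\ell$.

If $\eta>1/4$, the last event implies (9), because $\min\{K_1/4,K_2/16\}\ge2\rho n^2+2\ell\ge\log(f(W)/\xi)$. If $v\le\xi$, then $\mu\le2\xi$ and (9) follows from (4).

It remains to consider $\eta\le1/4$ and $v>\xi$. Here $\mu\le2v$ and $n\eta\le v$, so Lemma 2 and (5) give
$$\log\frac{f(W)}{f^R(W)}\le16\Big(v+\rho\mu^2+v\sqrt{\rho L}\Big),\qquad L:=2\ell+\min\{3n,\;8v\log(8n)\}.\tag{10}$$

*The linear bound.* Since $\rho\le1$, we have
$$\rho\log n=\rho\log(\rho n)+\rho\log(1/\rho)\le\log(1+\rho n)+1.$$
Together with $2\sqrt y\le y/2+2$, this shows that
$$B\le e^{1+2\sqrt{\rho\log n}+3\sqrt\ell}\le e^{7/2+3\sqrt\ell}\sqrt{1+\rho n}.$$
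Moreover, $\rho L\le3\ell(1+\rho n)$ and $\rho\mu^2\le e^{4\sqrt\ell}\rho n^2\eta$. Since $1+\sqrt{3\ell}\le2e^{\sqrt\ell}$, the right-hand side of (10) is at most $K_1\eta$.

*The quadratic bound.* We now use $\rho\mu^2\le4v^2$, $\sqrt{\rho L}\le L\le2\ell+8v\log(8n)$, and $v\le v^2/\xi$. They show that the right-hand side of (10) is at most $Cv^2\log(n/\xi)/\xi$. Since $B^2\le e^{2+4\sqrt{2\log(n/\xi)}}$ and $4\sqrt2<6$, this is at most $K_2\eta^2$. ∎

## 4 From Concentrated to Pure Privacy

In this section, we state and prove the main result, show that it is tight, and extend it to other rates of group privacy.

### 4.1 A Quadratic Overhead for Every Task

**Theorem 1.** *Consider a $\rho$-zCDP algorithm $\mathbb A$ with $n$ samples and $\rho\le1$. Then, for every $\varepsilon\in(0,1]$, every $\beta\in(0,1/4]$, and every*
$$N\ge Ce^{4\sqrt{\log(1/\beta)}}\cdot\frac{n+\rho n^2}{\varepsilon},$$
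*there is an $\varepsilon$-DP algorithm with $N$ samples whose output distributions $\mathbb M_s$ satisfy $\mathrm{TV}(\mathbb M_s,\bar{\mathbb P}_s)\le\beta$ for all $s\in\mathcal Z^N$.*

*In particular, if $\mathbb A$ solves a statistical task with failure probability $\beta_0$, then the new algorithm solves it with failure probability $\beta_0+\beta$.*

The new algorithm does not depend on the task. The bound has no logarithmic factor in $n$, and it grows more slowly than any power of $1/\beta$.

Let $n_{\mathrm{pure}}(\beta)$ and $n_{\mathrm{zCDP}}(\beta)$ be the smallest positive numbers of samples with which a given task can be solved with failure probability $\beta$ under $1$-DP and $\frac12$-zCDP, respectively. Then
$$n_{\mathrm{zCDP}}(2\beta)\le n_{\mathrm{pure}}(2\beta)\le Ce^{4\sqrt{\log(1/\beta)}}\,n_{\mathrm{zCDP}}(\beta)^2.$$
Hence every lower bound for pure DP, however it was proved, yields a lower bound for zCDP of the order of its square root.

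The proof uses a lemma that will also serve in Section 5.

**Lemma 3.** *Consider a measurable function $g$ such that $0<g\le\xi+f_s$ everywhere, and $g\ge(1-2\xi)f_s$ on a set of $\bar{\mathbb P}_s$-probability at least $1-4\xi$. Then $m:=\int g\,\mathrm d\mathbb Q$ lies in $[1-6\xi,1+\xi]$, and the distribution with density $g/m$ is within $7\xi$ of $\bar{\mathbb P}_s$ in total variation.*

The bounds on $m$ follow by integration. The total variation equals
$$1-\int\min\{f_s,g/m\}\,\mathrm d\mathbb Q\le1-\frac{(1-2\xi)(1-4\xi)}{1+\xi}\le7\xi.\qquad∎$$

To prove Theorem 1, let $\xi=\beta/7$. The assumption on $N$ ensures that $N\ge2n$ and $N\ge2K_1/\varepsilon$. Define
$$g_s(w):=\min_{R\subseteq[N]}e^{\varepsilon|R|/2}\big(\xi+f_s^R(w)\big),$$
and let $\mathbb M_s$ have density proportional to $g_s$ with respect to $\mathbb Q$. The minimum is over finitely many sets, so this defines a Markov kernel. The construction is a version of the extension formula of Borgs et al. [13] that uses deletions only.

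*Privacy.* Suppose that $s$ and $s'$ differ at index $i$, and let $R$ attain the minimum for $g_s(w)$. Using the set $R\cup\{i\}$ for $s'$, inequality (3) gives $g_{s'}(w)\le e^{\varepsilon/2}g_s(w)$. The same holds with $s$ and $s'$ exchanged, so the normalizing constants are also within a factor $e^{\varepsilon/2}$ of each other. Hence the algorithm is $\varepsilon$-DP.

*Accuracy.* The choice $R=\varnothing$ gives $g_s\le\xi+f_s$. Since $K_1\eta\le\varepsilon|R|/2$, Proposition 1 gives $g_s(W)\ge(1-2\xi)f_s(W)$ with probability at least $1-4\xi$. Lemma 3 completes the proof. ∎

### 4.2 Tightness of the Bound

The known separation for histograms [3] shows that Theorem 1 cannot be improved. We include the short argument for completeness.

**Proposition 2.** *Suppose that $\rho n^2\ge32$. There is a task that a $\rho$-zCDP algorithm solves with $n$ samples and failure probability $1/4$, and for which failure probability $1/2$ requires*

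- *at least $\rho n^2/(16\varepsilon)$ samples under $\varepsilon$-DP, and*
- *at least $\frac n6\sqrt{\rho/\rho'}$ samples under $\rho'$-zCDP.*

Let $\mathcal Z=\mathcal W=[K]$ with $K=\lceil e^{\rho n^2/8}\rceil$. The data distribution is a point mass at some $z$, and the task is to return $z$. Adding $\mathcal N(0,1/\rho)$ noise to each count and returning the item with the largest noisy count is $\rho$-zCDP. This fails with probability at most $(K-1)e^{-\rho n^2/4}\le1/4$.

Now consider an algorithm with $N$ samples and failure probability $1/2$, and let $\mathbb M_z$ be its output distribution on $(z,\dots,z)$. Choose $z$ such that $\mathbb M_1[z]\le1/K$, and recall that $\mathbb M_z[z]\ge1/2$. Under $\varepsilon$-DP, we obtain $K/2\le e^{\varepsilon N}$. Under $\rho'$-zCDP, we obtain $\log(K/4)\le\mathrm D_2(\mathbb M_z\Vert\mathbb M_1)\le2\rho'N^2$. Both claims follow by rearranging. ∎

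Therefore, for $n\ge32$ and $1/n\le\rho\le1$, the worst-case cost of passing from $\rho$-zCDP to $\varepsilon$-DP is $\Theta(\rho n^2/\varepsilon)$ samples.

### 4.3 Beyond Quadratic Group Privacy

The argument does not need all Rényi orders. One sufficiently large order is enough, and the rate of group privacy at that order determines the overhead.

**Theorem 2.** *Fix $p>1$, $\alpha>p/(p-1)$, $\kappa>0$, and $\beta\in(0,1/4]$. Consider an algorithm with $n$ samples such that $\mathrm D_\alpha(\mathbb P_x\Vert\mathbb P_{x'})\le\kappa t^p$ whenever $x$ and $x'$ are at distance $t$. Then the conclusion of Theorem 1 holds for every $\varepsilon\in(0,1]$ and every $N\ge c\,n^p/\varepsilon$, where $c$ depends only on $(p,\alpha,\kappa,\beta)$. The exponent $p$ cannot be improved in general.*

The proof follows the same steps with different estimates, and it is given in Appendix A.

## 5 Amplification of Concentrated Privacy

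In this section, we use the quadratic bound of Proposition 1 to strengthen the zCDP parameter.

**Theorem 3.** *Consider a $1$-zCDP algorithm with $n$ samples. Then, for every $\rho'\in(0,1]$, every $\beta\in(0,1/4]$, and every*
$$N\ge\frac{Ce^{3\sqrt{\log(n/\beta)}}}{\sqrt\beta}\cdot\frac{n}{\sqrt{\rho'}},$$
*there is a $\rho'$-zCDP algorithm with $N$ samples such that $\mathrm{TV}(\mathbb M_s,\bar{\mathbb P}_s)\le\beta$ for all $s\in\mathcal Z^N$.*

For fixed $\beta$, this matches Proposition 2 up to a factor $n^{o(1)}$.

The theorem also gives approximate DP. For $\varepsilon\le1$ and $\delta\le1/e$, take $\rho'=\varepsilon^2/(9\log(1/\delta))$. Together with Theorem 1, this shows that every task solved by a $1$-zCDP algorithm with $n$ samples is solved under $(\varepsilon,\delta)$-DP with
$$\frac{n^{1+o(1)}}{\varepsilon}\cdot\min\Big\{n,\sqrt{\log(1/\delta)}\Big\}$$
samples, at the price of a fixed increase $\beta$ in the failure probability. This is the interpolation between pure and approximate DP that Steinke and Ullman [14] found for one-way marginals.

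It is tempting to replace the linear penalty in the proof of Theorem 1 by a quadratic one. However, the privacy loss then grows with the size of the minimizing set $R$, and nothing forces outputs with a large minimizer to be sufficiently unlikely. We resolve this by averaging over the strength of the penalty.

### 5.1 The Construction

Let $\xi=\beta/7$ and $a:=K_2/N^2$. For $\theta\in[1,2]$, define
$$F_s(\theta,w):=\min_{R\subseteq[N]}\Big\{\theta a|R|^2+\log\big(\xi+f_s^R(w)\big)\Big\},\qquad G_s(w):=\int_1^22(\theta-1)F_s(\theta,w)\,\mathrm d\theta.$$
Let $\mathbb M_s$ have density proportional to $g_s:=e^{G_s}$.

The weight $2(\theta-1)$ integrates to one, so
$$F_s(1,\cdot)\le G_s\le F_s(2,\cdot)\le\log(\xi+f_s).$$
Since $a|R|^2=K_2\eta^2$, Proposition 1 shows that $g_s$ satisfies the conditions of Lemma 3. This proves the accuracy claim. It also shows that $\int g_s\,\mathrm d\mathbb Q\ge1-6\xi$ for *every* $s$.

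### 5.2 The Privacy Guarantee

We show that the algorithm is $Ca$-zCDP whenever $a\le1/260$. This proves Theorem 3, once the constant in its statement is large enough.

*Step 1: a large minimizer makes the output unlikely.* Fix $w$, and let $k_s(\theta)$ be the smallest size of a set that attains $F_s(\theta,w)$. The function $F_s(\cdot,w)$ is continuous and piecewise linear, with derivative $ak_s(\theta)^2$ at all but finitely many points. Integrating by parts,
$$\Delta_s:=\log(\xi+f_s)-G_s\ \ge\ F_s(2,w)-G_s=a\int_1^2(\theta-1)^2k_s(\theta)^2\,\mathrm d\theta.\tag{11}$$

*Step 2: a pointwise bound on the privacy loss.* Let $s'$ be a neighbour of $s$, and let $Y:=G_{s'}-G_s$. We add the differing index to a minimizing set and use (3) to obtain
$$F_{s'}(\theta,w)-F_s(\theta,w)\le2a\big(2k_s(\theta)+1\big).$$
By the Cauchy–Schwarz inequality and (11),
$$Y\le2a+8a\int_1^2(\theta-1)k_s(\theta)\,\mathrm d\theta\le2a+8\sqrt{a\Delta_s}.$$
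By symmetry, $-Y\le2a+8\sqrt{a\Delta_{s'}}$.

*Step 3: the privacy loss is sub-Gaussian.* Where $Y\ge0$, Step 2 gives $Y^2/(128a)\le\Delta_s+a/16$. Since $g_se^{\Delta_s}=\xi+f_s$, it follows that
$$g_s\,e^{Y^2/(256a)}\le e^{a/16}(\xi+f_s).$$
Where $Y<0$, we have $g_s=g_{s'}e^{|Y|}$ and $|Y|\le Y^2/(256a)+64a$. Hence
$$g_s\,e^{Y^2/(256a)}\le e^{64a}g_{s'}\,e^{Y^2/(128a)}\le e^{65a}(\xi+f_{s'}).$$
Writing $\mathbb E_s$ for the expectation under $\mathbb M_s$, we conclude that
$$\mathbb E_s\big[e^{Y^2/(256a)}\big]\le\frac{2e^{1/4}(1+\xi)}{1-6\xi}\le4.$$
By Jensen's inequality, $\mathbb E_s[e^{Y^2/(512a)}]\le2$.

*Step 4: the Rényi divergences.* A random variable with $\mathbb E[e^{Y^2/\tau}]\le2$ satisfies $\log\mathbb E[e^{\lambda(Y-\mathbb EY)}]\le C\tau\lambda^2$ for all real $\lambda$ [15, Proposition 2.5.2 and Lemma 2.6.8]. Since $\mathrm d\mathbb M_{s'}/\mathrm d\mathbb M_s=e^Y/\mathbb E_s[e^Y]$ and $\log\mathbb E_s[e^Y]\ge\mathbb E_s[Y]$,
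$$(\alpha-1)\,\mathrm D_\alpha(\mathbb M_{s'}\Vert\mathbb M_s)\le\log\mathbb E_s\big[e^{\alpha(Y-\mathbb E_sY)}\big]\le Ca\alpha^2.$$
For $\alpha\ge2$, this gives $\mathrm D_\alpha\le2Ca\alpha$. For $\alpha<2$, monotonicity gives $\mathrm D_\alpha\le\mathrm D_2\le4Ca\alpha$. ∎

## 6 Further Bibliography

*Purification.* Lin et al. [16] turn approximate DP algorithms into pure ones by randomized post-processing. Their method is computationally efficient, but it requires $\delta$ to be exponentially small in the dimension of the output. The example of Section 2.3 shows that subsampling a fixed zCDP algorithm may only reach $\delta=\exp(-O(\log^2(N/n)))$ at constant $\varepsilon$. Theorem 1 needs neither a tunable algorithm nor a bound on the dimension.

*Extensions and deletions.* The idea of taking an infimum of penalized densities and then normalizing is due to Borgs et al. [13]. Extensions built from deletions go back to work on node privacy [17, 18]. Ghazi et al. [19] use the stability of the output distribution under deletions to pass from item-level to user-level approximate DP. The new ingredients here are Proposition 1, which shows that the extension retains almost all the probability mass, and the averaged quadratic penalty of Section 5.

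*Amplification.* Bun et al. [8] amplify the parameter $\delta$ for tasks with a finite hypothesis space by passing through replicability, at a cost that is roughly quadratic in $n$ and linear in $\log(1/\delta)$. They start from approximate DP, which is a weaker assumption than ours. Starting from zCDP, Theorem 3 reduces the cost to $n^{1+o(1)}\sqrt{\log(1/\delta)}/\varepsilon$.

## 7 Discussion and Future Work

We showed that the quadratic gap between concentrated and pure privacy, familiar from histograms, is the largest possible gap for any statistical task. We also showed that concentrated privacy can be amplified at nearly the optimal rate.

The conversions are statistical. They use the densities of the original algorithm and a minimum over all subsets of the data, so they are not computationally efficient. It would be useful to know which families of algorithms admit efficient versions.

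Theorem 1 is tight for a fixed accuracy $\beta$, but we have not shown that its dependence on $\beta$ is necessary. Theorem 3 leaves a gap of $e^{O(\sqrt{\log n})}$, and it does not recover the factor $\sqrt\rho$ of Proposition 2 when the initial parameter $\rho$ is small. These questions remain open.

## Appendix A: Proof of Theorem 2

In this appendix, $c$ denotes constants that depend only on $(p,\alpha,\kappa,\beta)$. Let $\xi=\beta/7$ and $\gamma=1-1/\alpha$, so that $p\gamma>1$. The divergences are finite in both directions, so the densities of Section 2.3 exist.

*Upper bound.* It suffices to prove (9) with the exponent $cn^p\eta$, since the proof of Theorem 1 uses nothing else. We intersect three events, each of probability at least $1-\xi$.

- Lemma 1(1) gives $\mu\le v:=e^{\gamma\kappa+\ell/\alpha}n\eta^\gamma$.
- Lemma 2 applies with $h(t)=\kappa t^p+\ell_t/(\alpha-1)$ for $t\ge1$, by (1).
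- Since $\mathrm D_\alpha(\bar{\mathbb P}_s\Vert\mathbb Q)\le\kappa n^p$, inequality (1) gives $\log(f(W)/\xi)\le cn^p$.

The last event settles the case $\eta>1/4$, and (4) settles the case $v\le2\xi$. In the remaining case, $v>2\xi$ and $n\eta\le v$, so Lemma 2 and (5) give
$$\log\frac{f(W)}{f^R(W)}\le c\big(v^p+v\log(8n)\big).$$
Since $p\gamma>1$, the first term is at most $cn^p\eta$. For the second term, $v>2\xi$ implies $v\le cv^{1/\gamma}\le cn^{1/\gamma}\eta$, while $\log(8n)\le cn^{p-1/\gamma}$. Hence it is also at most $cn^p\eta$.

*Lower bound.* In the task of Proposition 2, replace the Gaussian noise by noise with density proportional to $e^{-|y|^p}$. For all real $y$ and $d$,
$$(\alpha-1)|y|^p\le(\alpha-\tfrac12)|y-d|^p+c|d|^p.$$
Thus shifting the noise by a non-zero integer $d$ produces a divergence of order $\alpha$ of at most $c|d|^p$. The counts of two training sets at distance $t$ differ by integers whose absolute values sum to at most $2t$. The divergence is additive over independent coordinates, so the assumption of the theorem holds with some $\kappa$ that depends only on $(p,\alpha)$.

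Each noise variable has absolute value at least $n/2$ with probability at most $ce^{-(n/2)^p/2}$. The task can therefore be solved with failure probability $1/4$ for some $K$ with $\log K=\Omega(n^p)$. As before, an $\varepsilon$-DP algorithm with failure probability $1/2$ needs at least $\varepsilon^{-1}\log(K/2)$ samples. ∎
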